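# Conjugate and exact posteriors in Bayesian moment estimation: the sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni obtain closed-form posteriors in moment models by replacing the likelihood with a Gaussian approximation. We determine when this substitution leaves the posterior asymptotically unchanged. Suppose that the true density is bounded above and below, that the prior has effective dimension $D$ and puts mass $e^{-O(D)}$ near the truth, and that the sampling covariance is known or smoothly estimated. Then, under the true distribution, the expected total variation distance between the conjugate and the exact posterior is $O(D^{7/4}n^{-1/2}\log^{3/2}n)$. The bound involves neither the number of restrictions nor identification. For cosine and multinomial bases with $D^2=o(n)$, no Gaussian sampling model chosen independently of the prior does better in the worst case over these priors, apart from the logarithm. With the cosine basis and prior eigenvalues $j^{-a}$, $a>2$, uniform merging is therefore possible if and only if $a>7/2$. As an application, for moment functions that are smooth in the observation, a continuously updated GMM quasi-posterior merges with the exact posterior of a fixed proper prior, whatever the strength of identification.

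Key words: Moment conditions, Gaussian processes, conjugacy, total variation, quasi-posterior.

JEL code: C11, C13, C14

## 1 Introduction

An economic model often supplies many moment restrictions, some more credible than others. Bayes' rule offers a coherent way to weigh them. Let $x_1,\dots,x_n$ be *i.i.d.* with density $f$, and let the restrictions be

$$\int h(\theta,x)f(x)\,\Pi(dx)=0 .$$

The parameter $\theta$ may record which restrictions hold as well as the structural coefficients. A prior on $(\theta,f)$ and the likelihood $\prod_if(x_i)$ determine a posterior, but computing it requires integration over a constrained set of functions.

Florens and Simoni (2012, 2021) remove this obstacle. They give $f$ a Gaussian process prior that satisfies the restrictions, and they treat the empirical process as Gaussian, so that $f$ can be integrated out explicitly. For an identified model they show that the resulting distribution of $\theta$ is consistent and asymptotically normal. These properties do not tell us whether it is close to the posterior that the prior actually implies. That question matters most when the prior continues to count, as it does with many restrictions, doubtful restrictions or weak identification.

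We answer it under sampling from a fixed true density. The answer depends on an effective dimension $D$, which is of order $n^{1/a}$ for a bounded basis and eigenvalues $j^{-a}$, $a>2$.

Theorem 3.1 bounds the expected total variation distance between the two joint posteriors of $(\theta,f)$ by $CD^{7/4}n^{-1/2}\log^{3/2}n$. It assumes a true density bounded above and below, a prior mass condition, a tail condition on the roughness of $f$, and an accurate estimate of the sampling covariance. The prior is otherwise arbitrary.

Theorem 3.2 shows that the exponent cannot be improved when $D^2=o(n)$ and the basis can form a localized peak, as the cosine and multinomial bases can. This lower bound holds for *every* log-likelihood that is quadratic in $f$ and chosen independently of the prior. In these settings the sampling model of Florens and Simoni is thus minimax among conjugate models, up to a logarithm. With the cosine basis the threshold is exactly $a=7/2$ (Corollary 3.1).

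Theorem 4.1 applies the upper bound to a Gaussian prior conditioned on the restrictions. If the moment functions are smooth in $x$, the exact posterior of $\theta$ merges with the quasi-posterior built from the continuously updated GMM criterion and its determinant factor. No identification condition is needed.

A uniform expansion of the likelihood does not give the right exponent. On the relevant neighbourhood the two log-likelihoods differ by a cubic term as large as $D^2/\sqrt n$, so such an expansion needs $D^4=o(n)$. We show that under every prior the posterior fluctuation of this term is smaller by a factor $D^{1/4}$, up to a logarithm. The argument combines convexity with a leave-one-out identity. The identity plays the role that Gaussian integration by parts plays in spin glass theory, as in Ghirlanda and Guerra (1998).

Several literatures are close to this question. Kim (2002) and Chernozhukov and Hong (2003) study GMM quasi-posteriors. Florens and Simoni (2021) recover them as a diffuse limit within the Gaussian sampling model, and Andrews and Mikusheva (2022) as a limit of Bayes rules in a Gaussian limit experiment. Schennach (2005), Kitamura and Otsu (2011), Chib, Shin and Simoni (2018) and Walker (2024) develop other Bayesian treatments of moment models.

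Nussbaum (1996) and Ray and Schmidt-Hieber (2018) compare density estimation with Gaussian white noise in Le Cam's sense. Their results transform the data, and they do not control an arbitrary posterior at a fixed truth. Katsevich (2023) and Katsevich and Spokoiny (2025) give the strongest Laplace approximation bounds that we know. For a nearly uniform multinomial with $D$ cells, the first of these needs $D^3=o(n)$. Such bounds require a smooth posterior concentrated around one mode, which excludes general mixtures over restrictions. Humphrey, Liu and Buote (2009) and Chen, Deb and Ignatiadis (2026) study the effect of a Gaussian working likelihood on estimation bias and on empirical Bayes regret, respectively.

Section 2 sets out the model, Section 3 proves the two bounds, and Section 4 applies them to moment models.

## 2 The Semiparametric Model

Let $(S,\Pi)$ be a probability space and let $\|\cdot\|$ be the norm of $L^2(\Pi)$. The observations have law $P$ with density $f_*$, and $\mathbf E$ denotes expectation under this law. We write $Pg=\int g\,dP$, $P_n$ for the empirical measure, and $\nu_n=P_n-P$. Throughout, $n\ge3$, and all objects may depend on $n$.

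### 2.1 Prior distribution

Fix an orthonormal basis $1,\varphi_1,\varphi_2,\dots$ of $L^2(\Pi)$, finite or infinite. Fix also a reference covariance operator $\Omega$ with $\Omega1=0$ and $\Omega\varphi_j=\lambda_j\varphi_j$, where $\lambda_j>0$. Put $d_j=\min(1,\sqrt{n\lambda_j})$. An *effective dimension* is a finite number $D$ such that

$$D\ge\log n,\qquad D\ge\sup_{x}\sum_jd_j\varphi_j(x)^2 . \tag{2.1}$$

In particular $\sum_jd_j\le D$. For $u=\sum_{j\ge1}u_j\varphi_j$ define

$$\|u\|_n^2=\sum_j\frac{u_j^2}{d_j},\qquad |u|_n^2=\sum_{j:\,n\lambda_j<1}\frac{u_j^2}{d_j},\qquad \|u\|_\Omega^2=\sum_j\frac{u_j^2}{\lambda_j}.$$

The seminorm $|u|_n$ measures roughness. Let $\mathcal H$ be the Hilbert space on which $\|u\|_n<\infty$. Its series converge pointwise, and

$$\|u\|^2\le\|u\|_n^2\le\|u\|^2+|u|_n^2,\qquad \sup_x|u(x)|\le\sqrt D\,\|u\|_n,\qquad n|u|_n^2\le\|u\|_\Omega^2 . \tag{2.2}$$

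We assume $f_*\in1+\mathcal H$. A prior $\mu$ is a probability measure for $(\theta,f)$, with $\theta$ in any measurable space and $f\in1+\mathcal H$. The leading case is that of Florens and Simoni: $\theta\sim\mu_\theta$ and $f\mid\theta\sim\mathcal N(f_{0\theta},\Omega_{0\theta})$, with mean and covariance chosen to enforce the restrictions.

### 2.2 The sampling model

For a kernel $k$, let $Kf=\int k(\cdot,x)f(x)\Pi(dx)$ and $\hat r=n^{-1}\sum_ik(\cdot,x_i)$. Florens and Simoni use the working model $\hat r\sim\mathcal N(Kf,\Sigma/n)$. We take $\Sigma$ to be the covariance of $k(\cdot,x)$ under a positive density $w$, which is either $f_*$ or an estimate of it.

If $(f-w)/w$ equals $K^*\psi$ plus a constant, then $K(f-w)=\Sigma\psi$. The Cameron–Martin formula then shows that the working likelihood is proportional to

$$G_w(f)=\exp\Big\{nP_n(f/w)-\frac n2\int\frac{f^2}{w}\,d\Pi\Big\}. \tag{2.3}$$

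The kernel has dropped out, and we use (2.3) as the definition for all $f\in1+\mathcal H$.

More generally, a *conjugate likelihood* is a positive measurable function $G$ of $f$ and the sample whose logarithm is a polynomial of degree at most two along every line in $1+\mathcal H$. It may depend on $n$, on $\Omega$ and even on $f_*$, but not on $\mu$.

### 2.3 Posterior distributions

We compare

$$d\mu^G\propto G(f)\,d\mu\qquad\text{and}\qquad d\mu^E\propto1\{f\ge0\}\prod_{i=1}^nf(x_i)\,d\mu .$$

Thus $\mu^E$ is the exact posterior for the prior restricted to genuine densities. No restriction is imposed in $\mu^G$, so its closed form is preserved. If either expression fails to define a probability measure, we replace it by $\mu$. We write $\|Q-Q'\|_{TV}=\sup_B|Q(B)-Q'(B)|$.

## 3 Asymptotic Analysis

Put

$$\varepsilon=\sqrt{D/n},\qquad\rho=D/\sqrt n,\qquad\ell=\log n,\qquad\delta_n=D^{7/4}n^{-1/2}\ell^{3/2}.$$

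### 3.1 Convergence in total variation

We use the following assumptions, for a constant $L\ge1$.

**A-1.** $L^{-1}\le f_*\le L$ and $\mu\big(n\|f-f_*\|^2\le LD\big)\ge e^{-LD}$.

**A-2.** $\int\exp\big(n|f-f_*|_n^2/L\big)\,d\mu\le e^{LD}$.

**A-3.** $w\in1+\mathcal H$ and $\mathbf E\eta^4\le L\varepsilon^4$, where $\eta^4=\|w-f_*\|_n^4+(P+P_n)(w-f_*)^4$.

A-1 and A-2 are versions of the prior mass and sieve conditions of Ghosal, Ghosh and van der Vaart (2000). A-3 is trivial for $w=f_*$, and it allows $w$ to be computed from the same sample. Section 4 gives sufficient conditions for all three.

**Theorem 3.1.** *Let $G=G_w$. Under A-1, A-2 and A-3, there is a constant $C$ depending only on $L$ such that*

$$\mathbf E\|\mu^G-\mu^E\|_{TV}\le C\,\frac{D^{7/4}\log^{3/2}n}{\sqrt n}.$$

The proof uses three lemmas. Write

$$u=f-f_*,\qquad v=u/f_*,\qquad T=\|u\|_n/\varepsilon,\qquad U=\{T\le M\}.$$

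The constant $M=M(L)$ is fixed in Lemma 3.2. Constants $C$ may depend on $L$ and $M$. We may assume that $\delta_n$ is smaller than any prescribed constant depending on $L$ and $M$, since the theorem is otherwise trivial. Note that $\rho\le\delta_n$ and $\varepsilon D\ell^{3/2}\le\delta_n$. We always have $Pv=0$, and on $U$,

$$\sup|v|\le LM\rho\le\tfrac12,\qquad Pv^2\le C\varepsilon^2 . \tag{3.1}$$

**Lemma 3.1.** *Let $\Psi(y)$ be any of $y^2$, $y_+^2$, $y_-^2$ and $\log(1+y)-y$. For $k\in\{n,n+1\}$,*

$$\mathbf E\sup_U|\nu_k\Psi(v)|\le C\varepsilon^3\ell^{3/2}. \tag{3.2}$$

*There is an event $\mathcal A$ of probability at least $1-C\delta_n$ on which $\sup_U|\nu_n\Psi(v)|\le C\varepsilon^3\ell^{3/2}$, $(2L)^{-1}\le w\le2L$, and, for all $u\in\mathcal H$,*

$$|\nu_n(u/f_*)|+|\nu_n(u/w)|\le C_1\varepsilon\|u\|_n, \tag{3.3}$$

$$|\nu_n(u/w-u/f_*)|\le C(\varepsilon\ell^{3/2}\eta+\eta^2)\|u\|_n . \tag{3.4}$$

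*The constant $C_1\ge1$ depends on $L$ but not on $M$.*

*Proof.* For (3.2) we follow the chaining method of Rudelson and Vershynin (2008). It suffices to treat $k=n$, the other case being identical. Each $\Psi$ vanishes at zero and satisfies $|\Psi(y)-\Psi(y')|\le2(|y|+|y'|)|y-y'|$ on $[-\frac12,\frac12]$.

Put $s^2=\sup_UP_nv^2$ and $\|u\|_X=\max_i|u(x_i)|$. Let $e_i$ be independent random signs. Given the sample, the process $\sum_ie_i\Psi(v(x_i))$ has sub-Gaussian increments for the metric $4L\sqrt n\,s\,\|u-u'\|_X$.

The seminorm $\|\cdot\|_X$ is determined by $n$ linear functionals on $\mathcal H$, each of norm at most $\sqrt D$. The dual Sudakov inequality states that a Euclidean unit ball can be covered by $\exp(Cm^2/t^2)$ balls of radius $t$ in a seminorm whose standard Gaussian mean is $m$ (Ledoux and Talagrand, 1991, Section 3.3). Here $m^2\le CD\ell$. Together with the volume bound, this shows that the unit ball of $\mathcal H$ has metric entropy at most

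$$\min\big\{CD\ell/t^2,\ n\log(1+2\sqrt D/t)\big\},\qquad0<t\le\sqrt D .$$

Splitting at $t=\sqrt{D/n}$, the integral of the square root of this entropy is at most $C\sqrt D\,\ell^{3/2}$. Symmetrization and Dudley's entropy bound give

$$\mathbf E\sup_U|\nu_n\Psi(v)|\le C\varepsilon^2\ell^{3/2}\,\mathbf Es .$$

For $\Psi(y)=y^2$ this yields $\mathbf Es^2\le C\varepsilon^2+C\varepsilon^2\ell^{3/2}\mathbf Es$. As $\varepsilon\ell^{3/2}\le1$, we get $\mathbf Es\le C\varepsilon$, which proves (3.2).

Next we use Talagrand's inequality (Bousquet, 2002). For a separable class with $|g|\le b$ and $Pg^2\le\sigma^2$, with probability at least $1-1/n$,

$$\sup|\nu_ng|\le C\big(\mathbf E\sup|\nu_ng|+\sigma\sqrt{\ell/n}+b\ell/n\big),$$

where $C$ is absolute. For the classes $\Psi(v)$ we have $b\le C\rho^2$ and $\sigma\le C\rho\varepsilon$, which gives the bound $C\varepsilon^3\ell^{3/2}$. For the class $\{u/f_*:\|u\|_n\le1\}$, the supremum is the norm of an average of centred elements of $\mathcal H$, so its mean is at most $L\varepsilon$. Here $b\le L\sqrt D$ and $\sigma^2\le L$. Since $D\ge\ell$, this bounds the first term of (3.3).

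Let $\mathcal A$ be the intersection of these events with $\{\eta\le\varepsilon^{3/4}\}$. By A-3, the last event fails with probability at most $L\varepsilon$. Put $z=w-f_*$. On $\mathcal A$ we have $\sup|z|\le\sqrt D\,\eta\le\sqrt{\delta_n}$, which gives the bounds on $w$. By homogeneity and polarization, for all $u,u'\in\mathcal H$,

$$|\nu_n(uu'/f_*^2)|\le C\varepsilon\ell^{3/2}\|u\|_n\|u'\|_n,\qquad(P+P_n)u^2\le C\|u\|_n^2 . \tag{3.5}$$

Now use $1/w-1/f_*=-z/f_*^2+z^2/(f_*^2w)$. Applying (3.5) to the first term and Cauchy–Schwarz to the second gives (3.4). For small $\delta_n$ the right side of (3.4) is at most $\varepsilon\|u\|_n$, because $\varepsilon\ell^2\le\delta_n$. This completes (3.3). □

Define the two log-likelihood ratios

$$l(u)=nP_n\log(1+v),\qquad g(u)=\log\frac{G_w(f)}{G_w(f_*)}=n\nu_n(u/w)-\frac n2\int\frac{u^2}w\,d\Pi,$$

with $l(u)=-\infty$ unless $f\ge0$.

**Lemma 3.2.** *If $M$ is large enough, depending only on $L$, then on $\mathcal A$,*

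$$\mu^E(U^c)\le\frac1n,\qquad\int_{U^c}e^{T^2/(16L)}\,d\mu^G\le\frac1n .$$

*Proof.* For $|y|\le\frac12$ we have $-y^2\le\log(1+y)-y\le-y^2/4$. Lemma 3.1 therefore gives, on $U$,

$$-C_1DT-Ln\|u\|^2-D\ \le\ l(u)\ \le\ C_1DT-\frac{n\|u\|^2}{4L}+D . \tag{3.6}$$

The same bounds hold for $g$ on all of $\mathcal H$. Take $M\ge32LC_1$. We claim that for $T>M$,

$$\max\Big\{l(u),\ g(u)+\frac{T^2}{16L}\Big\}\le\frac{n|u|_n^2}L-\frac{DM^2}{16L}. \tag{3.7}$$

For $g$, this follows from (3.6) and $n\|u\|^2\ge DT^2-n|u|_n^2$. For $l$ there are two cases.

If $|u|_n^2\ge\|u\|_n^2/2$, then (3.7) follows from $l(u)\le n\nu_nv\le C_1DT$.

Otherwise $\|u\|^2\ge\|u\|_n^2/2$. Applying (3.6) to $u'=(M/T)u$ gives $l(u')\le-DM^2/(16L)$. Since $l$ is concave and $l(0)=0$, we have $l(u)\le(T/M)l(u')\le l(u')$. This proves (3.7).

By A-2, the two unnormalized integrals over $U^c$ are at most $\exp\{LD-DM^2/(16L)\}$. By A-1, A-2 and Markov's inequality, the set

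$$\{n\|u\|^2\le LD,\ \ n|u|_n^2\le3L^2D\}$$

has prior mass at least $e^{-LD}/2$. On this set $T\le2L$, so $l$ and $g$ are both at least $-(2LC_1+L^2+1)D$. For large $M$, both ratios are therefore at most $e^{-D}\le1/n$. □

The next lemma is the main step. It makes no prior mass assumption, so we shall be able to apply it to tilted priors.

**Lemma 3.3.** *Let $\pi$ be any prior supported on $U$, and let $\mathrm{Var}_n$ denote variance under its exact posterior. The functional $J(f)=\frac n3Pv^3$ satisfies*

$$\mathbf E\,\mathrm{Var}_n(J)\le CD^{7/2}\ell^{3/2}/n .$$

*Proof.* We have $3J=nPv_+^3-nPv_-^3$, a difference of nonnegative convex functionals. We treat $V=nPv_+^3$. The other one is handled in the same way, with $-v_-^2$ in place of $v_+^2$. By (3.1), $0\le V\le C\rho D$.

Write $\langle\cdot\rangle_k$ for the exact posterior mean given $k$ observations, and put $\bar v=\langle v\rangle_n$. By convexity, for $f,f'\in U$,

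$$V(f)-V(f')\le3nP[v_+^2(v-v')].$$

Average over $f'$ under the posterior, multiply by $V(f)\ge0$, and average over $f$. This gives

$$\mathrm{Var}_n(V)\le3n\big\langle V\,P[v_+^2(v-\bar v)]\big\rangle_n . \tag{3.8}$$

To evaluate the right side, add an independent observation $x_{n+1}$ and put $A_f(x)=V(f)\{v_+^2(x)-Pv_+^2\}$. When $x_{n+1}=x$, Bayes' rule gives

$$\langle A_f(x)\rangle_{n+1}=\langle A_f(x)\rangle_n+\frac{\langle A_f(x)\{v(x)-\bar v(x)\}\rangle_n}{1+\bar v(x)} .$$

Integrate this identity in $x$ with respect to $P$. The first term vanishes. Replacing the denominator by one changes the second term by at most

$$C\rho^2\sup_UP|A_f|\le C\rho^2\cdot\rho D\cdot\varepsilon^2 .$$

Since $P(v-\bar v)=0$, we obtain

$$\mathbf E\big\langle V\,P[v_+^2(v-\bar v)]\big\rangle_n\le\mathbf E\langle A_f(x_{n+1})\rangle_{n+1}+C\rho^3D\varepsilon^2 .$$

By exchangeability of the $n+1$ observations and (3.2),

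$$\mathbf E\langle A_f(x_{n+1})\rangle_{n+1}=\mathbf E\big\langle V\,\nu_{n+1}(v_+^2)\big\rangle_{n+1}\le C\rho D\,\varepsilon^3\ell^{3/2}.$$

Substituting in (3.8) gives

$$\mathbf E\,\mathrm{Var}_n(V)\le C\rho D\,\{\varepsilon D\ell^{3/2}+(\varepsilon D)^2\}.$$

Finally, $\varepsilon D\le1$ and $\rho D\cdot\varepsilon D=D^{7/2}/n$. □

*Proof of Theorem 3.1.* On $\mathcal A$, uniformly over $U$, Lemma 3.1 and the bound $nPv^4\le C(\varepsilon D)^2$ give

$$l(u)=n\nu_nv-\frac n2Pv^2+J(f)+O(\varepsilon D\ell^{3/2}).$$

By Hölder's inequality and (2.2),

$$\int u^2\Big|\frac1w-\frac1{f_*}\Big|\,d\Pi\le C\eta\Big(\int|u|^{8/3}d\Pi\Big)^{3/4}\le C\eta D^{1/4}\|u\|_n^2 .$$

Together with (3.4), this shows that $\sup_U|g-l+J|\le\Delta$ on $\mathcal A$, where

$$\Delta=C\big\{\varepsilon D\ell^{3/2}+\eta D\ell^{3/2}+n\varepsilon\eta^2+\eta D^{5/4}\big\}.$$

By A-3, $\mathbf E\Delta\le C\delta_n$.

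For a probability measure $Q$ and a bounded function $\Phi$, let $dQ_t\propto e^{t\Phi}dQ$. The derivative of $Q_t(B)$ in $t$ is $\mathrm{Cov}_{Q_t}(1_B,\Phi)$, so

$$\|Q_1-Q_0\|_{TV}\le\frac12\int_0^1\mathrm{Var}_{Q_t}(\Phi)^{1/2}\,dt . \tag{3.9}$$

Apply this with $Q=\mu^E(\cdot\mid U)$ and $\Phi=-J$. Because $J$ does not depend on the sample, $Q_t$ is the exact posterior of the nonrandom prior proportional to $e^{-tJ}1_U\,d\mu$. Lemma 3.3 applies for every $t$ and gives $\mathbf E\|Q_1-Q_0\|_{TV}\le C\delta_n$.

A second use of (3.9), with $\Phi=g-l+J$, gives $\|\mu^G(\cdot\mid U)-Q_1\|_{TV}\le\Delta$ on $\mathcal A$. By Lemma 3.2, removing the conditioning on $U$ costs at most $2/n$. The complement of $\mathcal A$ costs at most $C\delta_n$. □

**Remark 3.1.** The bound holds simultaneously for all posterior probabilities, including the probability that any given set of restrictions is valid. When $\delta_n\to0$, any Bernstein–von Mises theorem in probability for one posterior also holds for the other.

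### 3.2 Optimality among conjugate likelihoods

The converse needs a direction with large skewness.

**A-4.** For some $c_0>0$ and all large $n$, the span of $\{\varphi_j:n\lambda_j\ge1\}$ contains a function $\xi$ with $\|\xi\|=1$ and $\int\xi^3d\Pi\ge c_0\sqrt D$.

**Theorem 3.2.** *Assume A-4 and $D^2/n\to0$, and let $f_*=1$. Let $\mathcal M_n$ be the set of priors satisfying A-1 and A-2 with $L=1$. There is $c>0$ such that, for all large $n$ and every conjugate likelihood $G$,*

$$\sup_{\mu\in\mathcal M_n}\mathbf E\|\mu^G-\mu^E\|_{TV}\ge c\min\big(1,\ D^{7/4}/\sqrt n\big).$$

*If $D^{7/4}/\sqrt n\to\infty$, the supremum tends to one. Both statements already hold for the posterior of a scalar $\theta$, with the single moment function $\xi(x)-\theta$, prior mean $f_{0\theta}=1+\theta\xi$ and $\Omega_{0\theta}=0$.*

*Proof.* We construct several priors whose exact posteriors lie in separate intervals. A quadratic can match the slope of the log-likelihood on at most two of them.

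*The likelihood.* Put $B=\sqrt D/2$ and $t=\sqrt n\,\theta$. For $0\le t\le2B$ let $f_t=1+t\xi/\sqrt n$. Since $\sup|\xi|\le\sqrt D$, we have $|f_t-1|\le\rho\to0$. Let $Z=\sqrt n\,\nu_n\xi$, which has variance one, and write

$$l(t)=\sum_i\log f_t(x_i)=\mathbf El(t)+tZ+R(t).$$

Then $R'(t)=-t\,\nu_n(\xi^2/f_t)$, and for large $n$,

$$\mathbf E\sup_t|\nu_n(\xi^2/f_t)|\le\mathbf E|\nu_n\xi^2|+n^{-1/2}\int_0^{2B}\mathbf E|\nu_n(\xi^3/f_t^2)|\,dt\le3\varepsilon .$$

Hence $\mathbf E\sup_t|R'(t)|\le3\rho$. Also, uniformly in $t$,

$$l'''(t)=2n^{-1/2}P_n(\xi^3/f_t^3)=2n^{-1/2}\big\{P_n\xi^3+O(\rho\sqrt D\,P_n\xi^2)\big\}.$$

The variance of $P_n\xi^3$ is at most $\rho^2$. So $l'''\ge\kappa:=c_0\varepsilon$ on $[0,2B]$ with probability tending to one.

*The priors.* Fix an integer $N\ge3$ and put

$$\sigma=\min\Big\{\frac{\sqrt B}{4N},\ \frac1{\rho D^{1/4}}\Big\},\qquad t_i=B+\frac{(2i-1)B}{2N},\qquad i=1,\dots,N .$$

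Let $\mu_i$ give $t\in[B,2B]$ the density proportional to

$$\exp\{-\mathbf El(t)-(t-t_i)^2/(2\sigma^2)\}.$$

On its support $n\|f_t-1\|^2\le D$ and $|f_t-1|_n=0$, so $\mu_i\in\mathcal M_n$.

We work on the event where $|Z|\le N$, $\sup|R'|\le1/\sigma$ and $l'''\ge\kappa$. Its probability is at least $1-N^{-2}-o(1)$. Let $m_i=t_i+\sigma^2Z$ and $W_i=[m_i-N\sigma,m_i+N\sigma]$. For large $n$, $W_i$ lies within $B/(8N)$ of $t_i$. These intervals are therefore inside $[B,2B]$ and at least $3B/(4N)$ apart.

Under the exact posterior for $\mu_i$, the variable $y=(t-m_i)/\sigma$ has a density $p_i(y)$ proportional to $\exp\{-y^2/2+R(m_i+\sigma y)-R(m_i)\}$. Thus, for absolute constants,

$$p_i(y)\le Ce^{-y^2/2+|y|}\ \text{ for all }y,\qquad p_i(y)\ge c\ \text{ for }|y|\le2 . \tag{3.10}$$

*The comparison.* Let $q(t)=\log G(f_t)-l(t)$. Conjugacy gives $q'''\le-\kappa$, so $q'$ is strongly concave. Put $s=\kappa B^2/(64N^2)$. The set $\{|q'|\le s\}$ consists of at most two intervals. If one of them has length $b$, comparing its midpoint with its endpoints gives $\kappa b^2/8\le2s$, that is, $b\le B/(2N)$. Each of the two therefore meets at most one $W_i$.

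It follows that, for at least $N-2$ indices $i$, the function $\Lambda_i=\log(d\mu_i^G/d\mu_i^E)$ is monotone in $y\in[-N,N]$ with slope at least $s\sigma$ in absolute value. For fixed $N$,

$$s\sigma\asymp\min\{D^{7/4}/\sqrt n,\ D^{1/4}\}.$$

For such an index, $|\Lambda_i|\ge s\sigma$ on one of $[1,2]$ and $[-2,-1]$. By (3.10),

$$\|\mu_i^G-\mu_i^E\|_{TV}=\frac12\int|e^{\Lambda_i}-1|\,p_i\,dy\ge c\min(1,s\sigma).$$

Taking $N=3$, averaging over $i$ and taking expectations proves the first assertion.

For the second, Markov's inequality gives $\mu_i^E(\Lambda_i>N)\le e^{-N}$. For the same indices, the set $\{|y|\le N,\ |\Lambda_i|\le N\}$ has length at most $2N/(s\sigma)$. Hence

$$1-\|\mu_i^G-\mu_i^E\|_{TV}=\int\min(1,e^{\Lambda_i})\,p_i\,dy\le Ce^{-N}+\frac{CN}{s\sigma}.$$

Average over $i$, let $n\to\infty$, and then let $N\to\infty$. □

**Example 3.1.** Let $\Pi$ be uniform on $D\ge\log n$ points and let all $\lambda_j=1$. Then (2.1) and A-2 hold automatically, and $G_w$ is a chi-square likelihood. The standardized indicator of one point has third moment $(D-2)/\sqrt{D-1}$, so A-4 holds. The critical number of cells is thus $n^{2/7}$, up to logarithms.

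### 3.3 The critical decay of the eigenvalues

Let $\Pi$ be Lebesgue measure on $[0,1]^m$. Take the tensor cosine basis, ordered by largest frequency, and $\lambda_j=j^{-a}$ with $a>2$. Then (2.1) holds with $D=D_n=C_{a,m}n^{1/a}$.

**Corollary 3.1.** *In this setting the following hold.*

*(i) If $a>7/2$ and $G=G_w$, then $\mathbf E\|\mu^G-\mu^E\|_{TV}=O(n^{-(2a-7)/(4a)}\log^{3/2}n)$, uniformly under A-1, A-2 and A-3 with a fixed $L$. No conjugate likelihood achieves a better power of $n$ uniformly over these priors.*

*(ii) If $2<a\le7/2$, then for every sequence of conjugate likelihoods there is a prior, not depending on $n$, for which*

$$\limsup_n\mathbf E\|\mu^G-\mu^E\|_{TV}>0$$

*at $f_*=1$. This prior satisfies A-1 and A-2 for all $n$ with a fixed $L$.*

*Proof.* Let $\xi_b(x)=\sqrt{2/b}\sum_{j=1}^b\cos(\pi jx)$. Counting the triples of frequencies in which one is the sum of the other two gives

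$$\int_0^1\xi_b^3=\frac{3(b-1)}{2\sqrt{2b}} .$$

Take the largest $b$ with $(b+1)^m\le n^{1/a}$. The $m$-fold tensor product of $\xi_b$ satisfies A-4, and (i) follows from the two theorems.

For (ii), choose a rapidly increasing sequence $n_k$, with $n_0=1$. By Theorem 3.2 there are priors $\pi_k$, of the form built in its proof, with expected distance at least $c>0$ at sample size $n_k$. Mix them with weights proportional to $\exp(-4D_{n_{k-1}})$, and include the label $k$ in $\theta$.

Every component satisfies $\sum_jj^{a-1}u_j^2\le C$. Since $a/2\le a-1$, this gives $n|u|_n^2\le CD_n$ for all $n$, and hence A-2. For $n_{k-1}<n\le n_k$, the component $\pi_k$ lies in $\{n\|u\|^2\le D_n\}$ and has weight at least a constant times $e^{-4D_n}$. This gives A-1.

At $n=n_k$, consider each component's weight times its exact marginal likelihood.

- For component $k$, the decomposition of $l$ in the preceding proof gives $l\ge-2D_{n_k}$ with probability tending to one. Its contribution is then at least $e^{-3D_{n_k}}$, provided $D_{n_k}\ge4D_{n_{k-1}}$.
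- The later components contribute at most $2e^{-4D_{n_k}}$ in expectation.
- The earlier components are finitely many compact families not containing $f_*$. By the uniform law of large numbers their contribution is exponentially small in $n$, and hence negligible if $n_k$ is chosen large enough.

So $\mu^E$ gives the label $k$ probability $1-o_p(1)$. Conditioning both posteriors on this label gives

$$\|\pi_k^G-\pi_k^E\|_{TV}\le2\|\mu^G-\mu^E\|_{TV}+o_p(1),$$

which proves (ii). □

**Remark 3.2.** In terms of the smoothness $\alpha$ defined by $a=1+2\alpha/m$, the threshold is $\alpha=5m/4$. It concerns the worst case over priors. A particular prior may permit merging at lower smoothness, and so may an approximation tailored to that prior.

## 4 Implementation

### 4.1 Estimating the sampling covariance

Florens and Simoni suggest computing $\Sigma$ from the empirical distribution. Theorem 3.1 does not cover that choice. It does cover the series estimator

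$$w=1+\sum_{j:\,n\lambda_j\ge1}(P_n\varphi_j)\varphi_j .$$

**Lemma 4.1.** *If $D\le n$, $f_*\le L'$ and $n|f_*-1|_n^2\le L'\sqrt D$, then this estimator satisfies A-3 with $L$ depending only on $L'$. The last condition holds whenever $\|f_*-1\|_\Omega^2\le L'$.*

*Proof.* Write $w-f_*=z-b$, where $z$ is the centred part of the estimator and $b$ is the part of $f_*$ with $n\lambda_j<1$. For fixed $x$, $z(x)$ is an average of $n$ independent centred variables, bounded by $2D$ and of variance at most $L'D$. Thus $\mathbf Ez(x)^4\le C\varepsilon^4$.

The same bound holds at $x=x_1$, after separating the first summand, whose contribution is at most $2D/n$. Also $\|z\|_n^4=\|z\|^4\le\int z^4d\Pi$. Finally, by (2.2),

$$\|b\|_n^4+\mathbf E(P+P_n)b^4\le CD\,|f_*-1|_n^4\le C\varepsilon^4 .\qquad\square$$

### 4.2 Gaussian priors with any number of restrictions

**Lemma 4.2.** *Let $f\mid\theta\sim\mathcal N(f_{0\theta},\Omega_{0\theta})$, with $\Omega_{0\theta}\le\Omega$ and $n|f_{0\theta}-f_*|_n^2\le L'D$ for all $\theta$. Then A-2 holds for every $\mu_\theta$, with $L$ depending only on $L'$.*

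*Proof.* Given $\theta$, the variable $n|f-f_{0\theta}|_n^2$ is a Gaussian quadratic form. Its operator is dominated by the diagonal operator with entries $n\lambda_j/d_j=d_j$, for $n\lambda_j<1$. Its eigenvalues are therefore at most one, and their sum is at most $D$. So the conditional mean of $\exp(n|f-f_{0\theta}|_n^2/4)$ is at most $e^{D/2}$. It follows that

$$\int\exp\big(n|f-f_*|_n^2/8\big)\,d\mu\le\exp(L'D/4+D/2).\qquad\square$$

Domination by $\Omega$ holds when the restrictions are imposed by setting eigenvalues to zero. It also holds when they are imposed by conditioning, as follows.

For each $\theta$, let $\{h_i(\theta,\cdot)\}$ be a finite or infinite family in $L^2(\Pi)$. Let $\mathcal C_\theta$ be the set of $f\in1+\mathcal H$ that satisfy these restrictions and have $\|f-1\|_\Omega<\infty$, and assume that it is nonempty. Let $f_{0\theta}$ minimize $\|f-1\|_\Omega$ over $\mathcal C_\theta$. Put

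$$\Omega_{0\theta}=\Omega^{1/2}(I-Q_\theta)\Omega^{1/2},$$

where $Q_\theta$ projects on the closed span of the functions $\Omega^{1/2}h_i(\theta,\cdot)$. We call the result the *conditioned prior*. We use the following assumptions.

**B-1.** $1/L'\le f_*\le L'$. Moreover, $\sum_j\log(1+n\lambda_j)$, $\|f_*-1\|_\Omega^2$ and $\sup_\theta\|f_{0\theta}-1\|_\Omega^2$ are all at most $L'D$.

**B-2.** With $\mu_\theta$-probability at least $e^{-L'D}$, there is $\tilde f\in\mathcal C_\theta$ with $n\|\tilde f-f_*\|^2+\|\tilde f-1\|_\Omega^2\le L'D$.

**Lemma 4.3.** *Under B-1 and B-2, the conditioned prior satisfies A-1 and A-2 with $L$ depending only on $L'$.*

*Proof.* A-2 follows from Lemma 4.2 and (2.2). For A-1, let $Z\sim\mathcal N(0,\Omega_{0\theta})$. The mean of $e^{-n\|Z\|^2/2}$ is $\det(I+n\Omega_{0\theta})^{-1/2}$, which is at least $e^{-L'D/2}$. Hence

$$\Pr\{n\|Z\|^2\le(L'+2)D\}\ge\tfrac12e^{-L'D/2}.$$

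For $\tilde f$ as in B-2, the function $\tilde f-f_{0\theta}$ lies in the Cameron–Martin space of $Z$, with squared norm at most $L'D$. By the Cameron–Martin formula and symmetry, shifting a centred ball by this function multiplies its probability by at least $e^{-L'D/2}$. Integrating over the set in B-2 gives A-1. □

Thus Theorem 3.1 applies with a constant that does not involve the number of restrictions.

### 4.3 The GMM quasi-posterior as an exact posterior

Now let $h(\theta,\cdot)$ have $r<\infty$ components, linearly independent modulo constants. Let $\bar h(\theta)$ and $\hat V(\theta)$ be their sample mean and covariance matrix, and let $V(\theta)$ be their covariance under $P$. Let $p(\theta)$ be the density at zero of the Gaussian vector

$$Y_\theta=\int h(\theta,x)f(x)\,\Pi(dx),\qquad f\sim\mathcal N(1,\Omega).$$

Define the quasi-posterior

$$\mu^Q(d\theta)\propto\det\hat V(\theta)^{-1/2}\exp\Big\{-\frac n2\bar h(\theta)'\hat V(\theta)^{-1}\bar h(\theta)\Big\}\,\frac{\mu_\theta(d\theta)}{p(\theta)},$$

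with the same convention as in Section 2.3 when it is undefined. The factor $p(\theta)$ is known and can be absorbed in the choice of $\mu_\theta$.

To measure the smoothness of the moment functions, consider all functions

$$\psi=f_*\,b'\{h(\theta,\cdot)-Ph(\theta,\cdot)\},\qquad b'V(\theta)b=1 .$$

Assume that they belong to $\mathcal H$, write $\psi_j$ for their coefficients, and put

$$\beta^2=\sup_{\theta,b}\sum_j\psi_j^2\min\big\{(n\lambda_j)^{-1},(n\lambda_j)^{-1/2}\big\}.$$

**Theorem 4.1.** *For the conditioned prior, under B-1 and B-2, the exact marginal posterior $\mu^E_\theta$ satisfies*

$$\mathbf E\|\mu_\theta^E-\mu^Q\|_{TV}\le C(\delta_n+\beta D),$$

*where $C$ depends only on $L'$.*

*Proof.* We may assume that $\tau=\delta_n+\beta D$ is small. By Lemma 4.3 and Theorem 3.1 with $w=f_*$, it suffices to compare $\mu^Q$ with the marginal $\mu^G_\theta$ on $\mathcal A$.

Let $\hat y(\theta)$ and $\hat C(\theta)$ be the mean and covariance of $Y_\theta$ when the unrestricted prior $\mathcal N(1,\Omega)$ is updated by $G_{f_*}$. Write $\phi(\cdot\,;y,C)$ for the Gaussian density. Bayes' rule for $Y_\theta$ gives the Savage–Dickey formula (Dickey, 1971),

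$$\mu^G_\theta(d\theta)\propto\phi\big(0;\hat y(\theta),\hat C(\theta)\big)\,\frac{\mu_\theta(d\theta)}{p(\theta)} .$$

The quasi-posterior has the same form with $(\bar h,\hat V/n)$ in place of $(\hat y,\hat C)$. Let $R(\theta)$ be the logarithm of the ratio of these two Gaussian densities. It is unchanged by invertible linear transformations of $h$, so we may take $V(\theta)=I$.

Fix a unit vector $b$, with associated function $\psi$. Let $\langle u,z\rangle_*=\int uz/f_*\,d\Pi$, so that $\|\psi\|_*=1$. Let $\tilde\psi$ minimize

$$\|z-\psi\|_*^2+\|z\|_\Omega^2/n$$

over $z\in\mathcal H$, and call the minimum $\gamma$. Taking for $z$ the part of $\psi$ with $n\lambda_j\ge1$ shows that $\gamma\le C\beta^2$. By (2.2), it follows that $\|\tilde\psi-\psi\|_n\le C\beta$ and $\|\tilde\psi\|_\Omega\le C\sqrt n\,\beta$.

The unrestricted posterior of $u=f-f_*$ is Gaussian. Its precision form $A$ and its mean $\hat u$ satisfy

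$$A(u,z)=n\langle u,z\rangle_*+\langle u,z\rangle_\Omega,\qquad A(\hat u,z)=n\nu_n(z/f_*)-\langle f_*-1,z\rangle_\Omega .$$

The first-order condition for $\tilde\psi$ is $\langle\psi,z\rangle_*=A(\tilde\psi,z)/n$. Since $b'Y_\theta=b'Ph+\langle\psi,u\rangle_*$, we obtain

$$n\,b'\hat Cb=\langle\psi,\tilde\psi\rangle_*=1-\gamma,$$

$$b'(\hat y-\bar h)=\nu_n\{(\tilde\psi-\psi)/f_*\}-\langle f_*-1,\tilde\psi\rangle_\Omega/n .$$

We also have $\|\psi\|_n\le C$. By (3.3), (3.5) and B-1, uniformly in $\theta$,

$$|\hat y-\bar h|\le C\varepsilon\beta,\qquad\|n\hat C-I\|_{op}\le C\beta^2,\qquad\|\hat V-I\|_{op}\le C\varepsilon\ell^{3/2}.$$

Because $\beta$ is small, every $\psi$ has a nonzero component in the span of $\{\varphi_j:n\lambda_j\ge1\}$. Hence $r\le D$. Moreover, if $f$ satisfies the restrictions at $\theta$, then $b'Ph=-\langle\psi,u\rangle_*$, so that $|\bar h|\le C\varepsilon(1+T)$. Comparing the two determinants and the two quadratic forms now gives, $\mu^G$-almost surely,

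$$|R(\theta)|\le CD(\varepsilon\ell^{3/2}+\beta)(1+T^2)\le C\tau(1+T^2).$$

By Lemma 3.2, $\int(e^{|R|}-1)\,d\mu^G\le C\tau$. Normalizing proves the result. □

**Example 4.1.** Take $S=[0,1]$, the cosine basis and $\lambda_j=j^{-5}$. Let $\theta$ range over a compact cube, with a prior density bounded away from zero. Let $h(\theta,\cdot)$ be a fixed vector of functions, linearly independent modulo constants, bounded in $C^2[0,1]$, and Lipschitz in $\theta$ as a map into $L^2$. Suppose that $f_*$ is bounded above and below, that $\|f_*-1\|_\Omega$ is bounded, and that the restrictions hold at some $\theta_*$.

The prior covariance of $Y_\theta$ is continuous in $\theta$ and invertible, which gives B-1. It also shows that $\mathcal C_\theta$ contains an element within $\Omega$-distance $C|\theta-\theta_*|$ of $f_*$. The ball $|\theta-\theta_*|\le n^{-1/2}$ then gives B-2. Two integrations by parts give $|\psi_j|\le Cj^{-2}$, so $\beta^2\le CD^{-3}$. Theorem 4.1 yields

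$$\mathbf E\|\mu^E_\theta-\mu^Q\|_{TV}=O(n^{-1/10}),$$

uniformly over such $f_*$. The prior is proper and depends neither on $n$ nor on the data. The value $\theta_*$ need not be unique and no rank condition is imposed, so the conclusion covers strong, weak and partial identification.
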